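# The Worst Case of the Repeated Token Phenomenon in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

When one token is repeated many times after a prompt, a causal Transformer can come to represent the last copy as if it stood alone. We determine how many repetitions this takes in the worst case. We consider depth-$L$ Transformers whose hidden states have norm at most $r$, whose attention logits have range at most $\delta$, and whose position-wise maps have Lipschitz constant $\Lambda>1/2$. Position may enter only through the logits. For every depth and length, the largest possible error is given exactly by a scalar recursion. For fixed $\Lambda$, $\delta$ and relative accuracy, we deduce that erasing a $k$-token prefix takes $\Theta(k\rho^L L^{-\beta})$ repetitions in the worst case as $L\to\infty$, with explicit $\rho$ and $\beta$. Rotary models with unrestricted weights come within a constant factor of the worst error. Every base below $\rho$ is achieved by iterating one fixed layer. For $\delta>0$, the guarantee does not extend to two alternating tokens: no number of repetitions suffices for the whole class, even at depth two.

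## 1 Introduction

Language models that are asked to repeat a word many times can drift into unrelated text, including memorized training data (Nasr et al., 2023). Yona et al. (2025) traced the drift to the circuit that creates attention sinks, which mistakes late copies of the word for the first token of the context. They support this account with a limit theorem. After a fixed prefix and $n$ copies of a token, the last hidden state converges, as $n\to\infty$, to the state of that token presented alone.

A model has a finite context, so the strength of this theorem depends on how large $n$ must be. For one layer, Yona et al. give an explicit $O(k/n)$ bound, where $k$ is the prefix length. It involves only three properties of the model: the norm $r$ of the states, the range $\delta$ of the logits, and a Lipschitz constant $\Lambda$. We find the best bound that these quantities allow, at every depth.

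Depth matters because repeated tokens relay the prefix. Early copies read it in the first layer, later copies read the early copies in the second, and so on. We identify the attention pattern that makes this relay travel farthest. The affected positions then form a travelling front on a logarithmic scale, and we locate this front up to a constant factor in $n$.

Our contributions concern the class defined by $(\Lambda,\delta,r)$ in Section 3, with $\Lambda>1/2$.

1. **Exact worst case.** We compute the largest possible error for all $L$, $n$ and $k$. It is attained in the architecture of Yona et al. (Section 4.1).
2. **Sharp number of repetitions.** For fixed $\Lambda$, $\delta$ and relative accuracy, and large $L$, the worst case requires $\Theta(k\rho^LL^{-\beta})$ repetitions (Section 4.2). We also give lower bounds for rotary models and for a single weight-tied layer (Section 4.3).
3. **Limits of extension.** The bound holds wherever the $k$ other tokens are placed. For $\delta>0$, no vanishing bound in the same quantities exists for two alternating tokens (Section 5).

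## 2 Related Work

We first discuss repetition and rates of forgetting, and then the tools we borrow.

### 2.1 Repeated Tokens

The theorem of Yona et al. (2025) builds on representational collapse (Barbero et al., 2024) and the dispersion of softmax (Veličković et al., 2024). Pasten et al. (2025) prove a general continuity theorem for causal Transformers. Hu et al. (2026) prove convergence under repetition of a phrase. The convergence results concern a fixed model and do not determine the dependence on depth.

### 2.2 Rates of Forgetting

Without a causal mask, one input token has influence $O(1/n)$ on other positions (Hahn, 2020). Chowdhury (2026) computes the influence exactly for linear, uniform causal attention.

The closest result is due to Xiang (2026), who bounds the influence of a prompt after any continuation by $C_Lk(L+\log n)^{L-1}/n$. A linear model with uniform attention shows there that the power of the logarithm is optimal at fixed depth. The constant $C_L$ also involves the Lipschitz constant of the logits, and the stated bound becomes small only at $n/k=e^{\Omega(L\log L)}$. For repeated tokens, we replace it by the exact optimum over all attention patterns and nonlinear layers.

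### 2.3 Expectiles and Travelling Fronts

The largest average under a bound on the ratio of the weights is an expectile (Newey and Powell, 1987; Bellini et al., 2014). Our formula for $\rho$ is the usual variational formula for a spreading speed (Weinberger, 1982).

Fisher–KPP fronts lag behind their speed by $\frac{3}{2\lambda}\log t$, where $\lambda$ is the decay rate of the front (Bramson, 1983). The same holds for branching random walks (Addario-Berry and Reed, 2009) and nonlocal diffusion (Graham, 2020). These theorems use linearity ahead of the front. Our recursion stays nonlinear there when $\delta>0$, and its lag has a different coefficient. We prove this directly, combining the moving-frame barrier method of Hamel et al. (2013) with a Cole–Hopf substitution. Fronts that are nonlinear in this way also arise from doubly nonlinear diffusion (Audrito and Vázquez, 2017).

## 3 Preliminaries

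### 3.1 Transformers

The initial state $v_i^{(0)}$ is the embedding of the $i$-th token. A layer with heads indexed by $h$ computes

$$
o_i^h=\sum_{j\le i}\alpha^h_{ij}\,V^h_\ell\big(v_j^{(\ell)}\big),\qquad v_i^{(\ell+1)}=F_\ell\big(v_i^{(\ell)},(o_i^h)_h\big).
$$

The weights $\alpha_{ij}^h$ are a softmax of logits, which may depend on the layer, the states and the positions in any way. Norms are Euclidean and logarithms are natural.

Fix $\Lambda>1/2$, $\delta\ge0$ and $r>0$, and put $R=e^\delta$. A Transformer is **admissible** if the following hold on the inputs being compared.

- **(A1)** Every state has norm at most $r$.
- **(A2)** Any two logits in the same softmax differ by at most $\delta$.
- **(A3)** Each $V_\ell^h$ is 1-Lipschitz, and $\|F_\ell(v,o)-F_\ell(\tilde v,\tilde o)\|\le\Lambda\big(\|v-\tilde v\|+\max_h\|o^h-\tilde o^h\|\big)$.

Width, vocabulary and number of heads are unrestricted. A LLaMa-style model with a positive stabilizer in its normalization is admissible for some constants independent of the input length.

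We call a Transformer **basic** if it has the form analyzed by Yona et al.: one head, $V$ the identity, and $F(v,o)=z+\psi(z)$, where $z=v+o$ and $\psi$ is an MLP. Then (A3) holds if $z\mapsto z+\psi(z)$ is $\Lambda$-Lipschitz, for instance with $\Lambda=1+\mathrm{Lip}(\psi)$.

Rotary position embeddings (RoPE; Su et al., 2021) multiply the query and key at position $i$ by an orthogonal matrix $\Omega_i$. Zero frequencies give no positional encoding.

### 3.2 The Worst-Case Error

Let $S_n$ consist of $k\ge1$ prefix tokens followed by $n\ge1$ copies of a token $a$, and let $S^*=(a)$. The **error** of a Transformer $T$ is $\|T(S_n)_{n+k}-T(S^*)_1\|$. We write $E_L(n,k)$ for its supremum over all prefixes and all admissible Transformers of depth $L$. By (A1), $E_L(n,k)\le2r$.

## 4 Worst-Case Analysis of Repeated Token Convergence

We first reduce the problem to a scalar recursion, then determine its growth, and finally return to standard positional encodings. All proofs are in Appendix A.

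### 4.1 The Extremal Attention Pattern

For a real sequence $u$, define

$$
(Mu)_i=\max_{w\in[1,R]^i}\frac{\sum_{j\le i}w_ju_j}{\sum_{j\le i}w_j}.
$$

This is the largest average that a head satisfying (A2) can form. If $u$ is nonincreasing, it is attained by giving the high logit to an initial segment of the context. Set

$$
u_i^{(0)}=\mathbf 1[i\le k],\qquad u^{(\ell+1)}=\min\big\{1,\ \Lambda\big(u^{(\ell)}+Mu^{(\ell)}\big)\big\}.\tag{1}
$$

**Theorem 4.1.** *For all $L,n,k\ge1$,*

$$
E_L(n,k)=2r\,u^{(L)}_{n+k},
$$

*and this is nonincreasing in $n$. The value is attained by a basic Transformer with scalar states, a three-neuron ReLU MLP, and bounded, layer-dependent positional vectors added to the queries and keys. For fixed $L$ and $k$, as $n\to\infty$,*

$$
E_L(n,k)\sim 2rk\,\frac{(\Lambda e^\delta)^L}{(L-1)!}\,\frac{(\log n)^{L-1}}{n}.\tag{2}
$$

**The one-layer rate does not persist.** The induction over layers in Yona et al. controls the last position using only the previous layer's error at that position. Taken literally, it would give $O(1/n)$ at every depth, which (2) and the example of Xiang (2026) rule out. Their convergence statement is correct, and it follows from (2).

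### 4.2 The Number of Repetitions

**Power laws determine the speed of the relay.** Suppose that $u_j=j^{-\theta}$ with $0<\theta<1$, and that a head gives the high logit to the first fraction $e^{-\tau}$ of its context. At a large position $i$, its output is asymptotically $\mu(\theta,\tau)u_i$, where

$$
\mu(\theta,\tau)=\frac{1+(R-1)e^{-(1-\theta)\tau}}{(1-\theta)\big(1+(R-1)e^{-\tau}\big)}.
$$

Define the logarithmic gain of a layer and its optimum:

$$
G(\theta,\tau)=\log\big(\Lambda(1+\mu(\theta,\tau))\big),\qquad H(\theta)=\max_{\tau\ge0}G(\theta,\tau).
$$

Let $\lambda\in(0,1)$ minimize $H(\theta)/\theta$, and let $\tau_*$ maximize $G(\lambda,\cdot)$. Put

$$
\rho=e^{H(\lambda)/\lambda},\qquad \kappa=\frac{G_{\theta\theta}(\lambda,\tau_*)}{H''(\lambda)},\qquad \beta=\frac{3\kappa}{2\lambda}.
$$

Lemma A.2 shows that these constants are well defined.

**Theorem 4.2.** *There are $c,C,L_0>0$, depending only on $\Lambda>1/2$ and $\delta\ge0$, such that the following holds for $L\ge L_0$ and all $n,k\ge1$. Put*

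$$
N=k\rho^LL^{-\beta},\qquad x=\log\frac{n+k}{N}.
$$

*(i) If $n+k\le cN$, then $E_L(n,k)=2r$.*

*(ii) If $0\le x\le\sqrt L$, then*

$$
c\,r\,(1+x)^\kappa e^{-\lambda x}\le E_L(n,k)\le C\,r\,(1+x)^\kappa e^{-\lambda x}.
$$

*Hence, for fixed $\epsilon\in(0,1)$, the least $n$ with $E_L(n,k)\le2r\epsilon$ is $\Theta(k\rho^LL^{-\beta})$ as $L\to\infty$, uniformly in $k$.*

**Selective attention changes the polynomial factor.** The number $\kappa$ compares the curvature of the gain at a fixed threshold $\tau$ with its curvature when the threshold is optimized. Uniform attention has $\kappa=1$, which gives Bramson's coefficient $3/(2\lambda)$. For every $\delta>0$ we have $\kappa<1$, because the best threshold responds to the local slope of the error.

### 4.3 Standard Positional Encodings

The extremal model in Theorem 4.1 uses a positional encoding designed for the purpose. Little is lost without it.

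**Theorem 4.3.**

*(a) For all $L,n,k$ and any schedule of RoPE frequencies, including the zero schedule, there is an admissible basic Transformer with error at least $E_L(n,k)/(2e^{1+\delta})$. It has linear query and key maps, ReLU MLPs, and states of dimension $O(L\log(n+k))$. Its weights and MLP size depend on $L,n,k$.*

*(b) For every $\rho'\in(1,\rho)$ there are $c'>0$ and a single multi-head layer, with linear query and key maps, a ReLU network $F$ and no positional encoding, that has the following property. For all $L$ and $k$, its $L$-fold iterate is admissible and has error at least $r$ whenever $n+k\le c'k(\rho')^L$.*

Part (b) shows that the base $\rho$ cannot be lowered even for weight-tied models chosen independently of depth and length.

### 4.4 Findings

| Regime | Worst-case error |
|---|---|
| $L\ge L_0$ and $n+k\le cN$ | exactly $2r$ |
| $L\ge L_0$ and $n+k=Ne^x$, $0\le x\le\sqrt L$ | $\Theta\big(r(1+x)^\kappa e^{-\lambda x}\big)$ |
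| $L,k$ fixed and $n\to\infty$ | asymptotic formula (2) |

For $\Lambda=1$ and $\delta=0$, numerical evaluation gives $\rho\approx7.98$ and $\beta\approx2.33$. For fixed $\Lambda>1$ and $\delta\to\infty$, Lemma A.2 gives

$$
\rho\sim(e\Lambda\log\Lambda)\,e^\delta,\qquad\beta\to3/2.
$$

## 5 Consequences for Attacks and Mitigation

### 5.1 Beyond exact repetition

Yona et al. also induce sinks empirically with different tokens from a common cluster. We ask whether the worst-case guarantee has a similar extension.

**Proposition 5.1.**

*(a) The error bound $2ru^{(L)}_{n+k}$ holds for every sequence that ends in $a$ and consists of $n$ copies of $a$ and $k$ other tokens, in any order.*

*(b) Let $W$ be any sequence of $n$ tokens, and let $b\ne b'$ be tokens not in $W$. Suppose that a set $A$ of tokens of $W$ occupies a fraction $\omega$ of the $n+1$ positions of $bW$. Then some admissible two-layer Transformer with two-dimensional states and no positional encoding satisfies*

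$$
\|T(bW)_{n+1}-T(b'W)_{n+1}\|\ge\tfrac r8\,(1-e^{-\delta})\,\omega(1-\omega).
$$

If $W$ alternates two tokens, then $\omega\to1/2$, so for $\delta>0$ the bound in (b) does not decay. Any vanishing bound for such inputs must involve a further quantity, such as the Lipschitz constant of the logits used by Xiang (2026). Repetition of one token is different because moving attention among equal values has no effect.

### 5.2 Depth as a mitigation

Fix $\Lambda$, $\delta$ and $\epsilon\in(0,1)$. Inverting Theorem 4.2 shows that, as $n/k\to\infty$, the smallest depth at which an admissible model can have error above $2r\epsilon$ is

$$
\frac{\log(n/k)+\beta\log\log(n/k)}{\log\rho}+O(1).
$$

Below this depth, no patch that preserves (A1)–(A3) can keep the repeated token that far from the singleton, whatever the width or number of heads.

## 6 Limitations

Our results concern the worst case over a class, and we report no experiments. The sinks observed by Yona et al. form in the earliest layers and do not require convergence at full depth. The construction in Theorem 4.3(a) uses very large query and key weights. Part (b) uses fixed weights but recovers only the base $\rho$. We assume the same constants in every layer, and we do not treat $\Lambda\le1/2$, local attention or rounding.

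## 7 Discussion and Future Work

Recursion (1) is the strongest form of the repeated token theorem in terms of $\Lambda$, $\delta$ and $r$. A better guarantee for a trained model must use more information about that model. One natural next step is to determine how a bound on the query and key norms lowers $\rho$. Another is to measure, layer by layer, how far trained models relay a prefix through repeated tokens.

## Appendix A: Proofs

Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $\Lambda$ and $\delta$. They may change from line to line.

### A.1 The exact worst case

**Lemma A.1.** *The maximum $(Mu)_i$ is attained by $w_j^*=R$ if $u_j\ge(Mu)_i$, and $w_j^*=1$ otherwise. If $u$ is nonincreasing, then so is $Mu$, and*

$$
(Mu)_i=\max_{1\le m\le i}\frac{\sum_{j\le i}u_j+(R-1)\sum_{j\le m}u_j}{i+(R-1)m}.\tag{3}
$$

*Proof.* The linear function $w\mapsto\sum_jw_j(u_j-(Mu)_i)$ has maximum zero on $[1,R]^i$, and $w^*$ maximizes each term. If $u$ is nonincreasing, the set where $u_j\ge(Mu)_i$ is a nonempty initial segment, which gives (3). Deleting the smallest term cannot lower an average, so $(Mu)_{i+1}\le(Mu)_i$. ∎

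Thus each $u^{(\ell)}$ is nonincreasing. We will also use the following consequence of (1).

**Growth property.** If $u^{(\ell)}\ge c$ on an initial segment, then $u^{(\ell+1)}\ge\min\{1,2\Lambda c\}$ on that segment. In particular, $u_i^{(\ell)}=1$ for $i\le k$.

**Proof of Theorem 4.1 and Proposition 5.1(a).**

*Upper bound.* Allow the $k$ other tokens to stand anywhere, and let $v_*^{(\ell)}$ be the state on $S^*$. We show by induction that the state of the $t$-th of the $n$ copies is within $2ru^{(\ell)}_{k+t}$ of $v_*^{(\ell)}$. This is clear for $\ell=0$.

On $S^*$, head $h$ outputs $V^h_\ell(v_*^{(\ell)})$. At a position $i$, its output differs from this by at most $\sum_j\alpha^h_{ij}\|v_j^{(\ell)}-v_*^{(\ell)}\|$. For the $t$-th copy, this is at most $2r$ times an average of $u^{(\ell)}_{k+1},\dots,u^{(\ell)}_{k+t}$ and at most $k$ ones, with weights in $[1,R]$. Inserting the missing ones cannot lower the average, so the difference is at most $2r(Mu^{(\ell)})_{k+t}$. Conditions (A3) and (A1) complete the induction.

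*Attainment.* Embed $a$ as $-r$ and every prefix token as $r$. Choose $\psi$ so that

$$
z+\psi(z)=\min\{r,\ \Lambda(z+2r)-r\}.\tag{4}
$$

This map is $\Lambda$-Lipschitz, and three ReLUs suffice for $\psi$.

For $i\le n+k$, let $m_i$ attain (3) for $u^{(\ell)}$. Set the query and key matrices to zero, and add the positional vectors $\mathbf q_i=\delta\mathbf e_i$ and $\mathbf k_j=(\mathbf 1[j\le m_i])_{i\le n+k}$. The logits are then $\delta\mathbf 1[j\le m_i]$. By induction, $v_i^{(\ell)}=r(2u_i^{(\ell)}-1)$, while the singleton stays at $-r$.

*Fixed depth.* As $i\to\infty$, we have $u_i^{(1)}\sim\Lambda Rk/i$. Suppose $u_i^{(\ell)}\sim K(\log i)^{\ell-1}/i$ for some $K>0$. Its partial sums satisfy $U_i\sim K(\log i)^\ell/\ell$. Taking $m=\lceil i/\log i\rceil$ in (3) gives

$$
\frac{RU_m}{i+(R-1)m}\le(Mu^{(\ell)})_i\le\frac{RU_i}{i}.
$$

The two bounds are asymptotically equal. Hence $u_i^{(\ell+1)}\sim(\Lambda RK/\ell)(\log i)^\ell/i$, which proves (2). ∎

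### A.2 The constants and a continuous recursion

For $\tau\ge0$, define a probability measure on $(0,\infty)$ by

$$
\pi_\tau(dy)=\frac{1+(R-1)\mathbf 1[y>\tau]}{1+(R-1)e^{-\tau}}\,e^{-y}\,dy.
$$

Then $\mu(\theta,\tau)=\int e^{\theta y}\pi_\tau(dy)$. Write

$$
\gamma=\log\rho,\qquad\sigma^2=G_{\theta\theta}(\lambda,\tau_*),\qquad D=H''(\lambda),
$$

so that $\kappa=\sigma^2/D$.

**Lemma A.2.** *The function $H$ is smooth, $H''>0$, and $\lambda$ exists and is unique. Moreover, $H'(\lambda)=G_\theta(\lambda,\tau_*)=\gamma>0$. If $\delta=0$, then $D=\sigma^2$. If $\delta>0$, then $G(\lambda,\cdot)$ increases up to $\tau_*>0$ and decreases afterwards, and at $(\lambda,\tau_*)$,*

$$
G_{\tau\tau}<0,\qquad D=\sigma^2+G_{\theta\tau}^2/|G_{\tau\tau}|>\sigma^2.
$$

*For fixed $\Lambda>1$ and $\delta\to\infty$, we have $\rho e^{-\delta}\to e\Lambda\log\Lambda$ and $\beta\to3/2$.*

*Proof.* The function $G(\cdot,\tau)$ is the log-Laplace transform of a measure that is not a point mass, so $G_{\theta\theta}>0$. If $\delta=0$, it does not depend on $\tau$. If $\delta>0$, differentiation gives

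$$
\mu_\tau=B\,(\mu-e^{\theta\tau}),\qquad B=\frac{(R-1)e^{-\tau}}{1+(R-1)e^{-\tau}}>0.
$$

The sign of $\mu-e^{\theta\tau}$ is that of $e^{-\theta\tau}+\theta(R-1)e^{-\tau}-(1-\theta)$. This expression has negative derivative in $\tau$ and runs from $\theta R$ to $\theta-1$. Its unique root is therefore the maximizer and is smooth in $\theta$.

At the root, $\mu_{\tau\tau}=-\theta B\mu<0$ and $\mu_{\theta\tau}=B(\mu_\theta-\tau\mu)$. The strictly convex function $\log\mu(\cdot,\tau)$ vanishes at zero and equals $\theta\tau$ at $\theta$. Hence $\mu_\theta/\mu>\tau$, so $G_{\theta\tau}>0$. Implicit differentiation gives $H'=G_\theta$ and $H''=G_{\theta\theta}+G_{\theta\tau}^2/|G_{\tau\tau}|$.

Since $H(\theta)\ge\log(\Lambda+\Lambda/(1-\theta))$ and $2\Lambda>1$, the ratio $H(\theta)/\theta$ is positive and diverges at both ends of $(0,1)$. Its critical point is unique because $(\theta H'-H)'=\theta H''>0$.

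Finally, as $\delta\to\infty$,

$$
G(\theta,\delta+s)-\theta\delta\ \longrightarrow\ \log\Lambda+\theta s-\log(1+e^s)-\log(1-\theta),
$$

locally uniformly with all derivatives. The limit has a nondegenerate maximum at $e^s=\theta/(1-\theta)$, with value $\log\Lambda+\theta\log\frac{\theta}{1-\theta}$. By the implicit function theorem and the uniqueness above, $\lambda\to\lambda_\infty$, where $\lambda_\infty/(1-\lambda_\infty)=\log\Lambda$. It follows that

$$
\gamma-\delta\to1+\log\Lambda+\log\log\Lambda,\qquad\sigma^2\to(1-\lambda_\infty)^{-2},\qquad D\to\lambda_\infty^{-1}(1-\lambda_\infty)^{-2}.
$$

Thus $\kappa\to\lambda_\infty$ and $\beta\to3/2$. ∎

We now index layers by $t$ and pass to logarithmic position. Let $f_0(s)=\mathbf 1[s\le0]$ and $f_{t+1}=\Psi f_t$, where

$$
\Psi f(s)=\min\Big\{1,\ \Lambda f(s)+\Lambda\sup_{\tau\ge0}\int f(s-y)\,\pi_\tau(dy)\Big\}.
$$

The map $\Psi$ preserves order and commutes with translations. Each $f_t$ is nonincreasing, and it is positive for $t\ge1$. The growth property holds for $f_t$ on left half-lines.

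**Lemma A.3.** *There is a constant $C_1$ such that, for all $t,i,k$,*

$$
f_t\big(\log(i/k)+C_1\big)\le u_i^{(t)}\le f_t\big(\log(i/k)\big).
$$

*Proof.* Put $\bar u_t(s)=u^{(t)}_{\lceil ke^s\rceil}$. At $s=\log(i/k)$, the substitution $z=ie^{-y}$ shows that $\int\bar u_t(s-y)\pi_\tau(dy)$ is an average of $u_1^{(t)},\dots,u_i^{(t)}$ with weights in $[1,R]$. For $\tau=\log(i/m)$ it is the quotient in (3). Therefore

$$
u_i^{(t+1)}=\Psi\bar u_t\big(\log(i/k)\big).
$$

The upper bound at time $t$ implies $\bar u_t\le f_t$, and hence the upper bound at time $t+1$.

For the lower bound, suppose $u^{(t)}=1$ on $[1,Y]$ for an integer $Y$. Then $u^{(t+1)}\ge1/4$ on $[1,2Y]$. By the growth property, the value on $[1,2Y]$ reaches one within a constant number $j_0$ of layers in total. Thus $u^{(t)}=1$ on $[1,Y_t]$, where $Y_t=k2^{\lfloor t/j_0\rfloor}$.

Assume $u_i^{(t)}\ge f_t(\log(i/k)+c_t)$ for all $i$, which holds with $c_0=0$. For $z>Y_t$ we have $\lceil z\rceil\le ze^{1/Y_t}$. For $z\le Y_t$ we have $u^{(t)}_{\lceil z\rceil}=1$. So $\bar u_t(s)\ge f_t(s+c_t+1/Y_t)$ for all $s$, and we may take $c_{t+1}=c_t+1/Y_t$. These numbers are bounded by $C_1=2j_0$. ∎

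### A.3 Locating the front

For $t\ge1$, put

$$
X_t=\gamma t-\beta\log t,\qquad\Delta_t=\beta\log(1+1/t),\qquad w_t(x)=e^{\lambda x}f_t(X_t+x).
$$

Take $e^{\lambda y}\pi_\tau(dy)$, add a unit mass at $y=0$, and multiply by $\Lambda e^{-\lambda\gamma}$. Let $\nu_\tau$ be the image of this measure under $\xi=\gamma-y$. The recursion for $f_t$ becomes

$$
w_{t+1}(x)=\min\{e^{\lambda x},Q_tw_t(x)\},\qquad Q_tg(x)=e^{\lambda\Delta_t}\sup_\tau\int g(x+\xi-\Delta_t)\,\nu_\tau(d\xi).\tag{5}
$$

The operator $Q_t$ is order preserving, positively homogeneous and subadditive. The value $Q_tg(x)$ depends only on $g$ restricted to $(-\infty,x+\gamma]$. Apart from its atom at $\gamma$, the measure $\nu_\tau$ has density at most $Ce^{-(1-\lambda)|\xi|}$, uniformly in $\tau$.

**Lemma A.4.** *If $p=O(\varepsilon)$ and $q=O(\varepsilon^2)$, then as $\varepsilon\to0$,*

$$
\sup_\tau\int\Big(1+p\xi+\frac{p^2+q}{2}\xi^2\Big)\nu_\tau(d\xi)=1+\frac{Dp^2+\sigma^2q}{2}+O(\varepsilon^3).
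$$

*Proof.* The moments $m_j(\tau)=\int\xi^j\,d\nu_\tau$ for $j\le2$ are bounded and smooth. With $G$ and its derivatives evaluated at $(\lambda,\tau)$,

$$
m_0=e^{G-\lambda\gamma},\qquad m_1=m_0(\gamma-G_\theta),\qquad m_2=m_0\big(G_{\theta\theta}+(\gamma-G_\theta)^2\big).
$$

At $\tau_*$ they equal $1$, $0$ and $\sigma^2$. This settles the case $\delta=0$.

For $\delta>0$, put $d=\min\{1,|\tau-\tau_*|\}$. Lemma A.2 gives $m_0\le1-cd^2$ and $|m_1|\le Cd$. The integral is therefore at most $1-cd^2+C\varepsilon d+C\varepsilon^2$, while at $\tau_*$ it is at least $1-C\varepsilon^2$. So only $\tau=\tau_*+s$ with $s=O(\varepsilon)$ matter. For these, the integral is

$$
1+\tfrac12G_{\tau\tau}s^2-pG_{\theta\tau}s+\tfrac12\sigma^2(p^2+q)+O(\varepsilon^3),
$$

with derivatives now taken at $(\lambda,\tau_*)$. The two terms containing $s$ have maximum $p^2G_{\theta\tau}^2/(2|G_{\tau\tau}|)=(D-\sigma^2)p^2/2$, attained at some $s=O(\varepsilon)$. ∎

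For $x\ge1$, define

$$
\phi^0(t,x)=\kappa\log x-\frac{x^2}{2Dt},\qquad\chi(t,x)=x^{-1/2}+x^2t^{-5/4}-C_0t^{-1/4},
$$

where $C_0=12\sigma^2+2(8/\sigma^2)^{1/4}$. Let $g_t^\pm=\exp(\phi^0\pm\chi)$ for $x\ge1$. For $x<1$, let $g_t^+=1$ and $g_t^-=0$.

**Lemma A.5.** *There are constants $x_0\ge2$ and $t_0$ such that, for $t\ge t_0$ and $x_0\le x\le2t^{2/3}$,*

$$
Q_tg_t^+(x)\le g_{t+1}^+(x),\qquad Q_tg_t^-(x)\ge g_{t+1}^-(x).
$$

*Proof.* Fix a sign, and write $\phi=\phi^0\pm\chi$ and $g=g_t^\pm$. Primes denote derivatives in $x$. Put $\varepsilon=1/x+x/t$. It is uniformly small when $x_0$ and $t_0$ are large, and $\varepsilon^2\ge4/t$. The constants below do not depend on $x_0$ and $t_0$ once these are large.

*Step 1: expansion in space.* On $[x/2,2x]$, the first three derivatives of $\phi$ are $O(\varepsilon)$, $O(\varepsilon^2)$ and $O(\varepsilon^3)$. Also $\Delta_t=O(\varepsilon^2)$. Let $p=\phi'(t,x)$, $q=\phi''(t,x)$ and $z=\xi-\Delta_t$. For $-x/2\le z\le\gamma$, Taylor's theorem gives

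$$
\frac{g(x+z)}{g(x)}=1+p\xi+\frac{p^2+q}{2}\xi^2+O\big(\varepsilon^3(1+|\xi|)^3e^{C\varepsilon|\xi|}\big).
$$

By the exponential tail of $\nu_\tau$, the remainder integrates to $O(\varepsilon^3)$, uniformly in $\tau$.

For $z<-x/2$, the definition of $g$ gives $g(x+z)/g(x)\le Ce^{Cx^2/t}\le Ce^{C\varepsilon x}$. On this region, both the ratio and the quadratic polynomial have integral $O(e^{-(1-\lambda)x/4})=O(\varepsilon^3)$.

Since $\lambda\Delta_t=3\kappa/(2t)+O(t^{-2})$, Lemma A.4 yields

$$
\log Q_tg(x)=\phi+\frac{3\kappa}{2t}+\frac{D(\phi')^2+\sigma^2\phi''}{2}+O(\varepsilon^3).
$$

*Step 2: expansion in time.* We have $\partial_t^2\phi=O(x^2t^{-3}+t^{-9/4})=O(\varepsilon^3)$. Hence

$$
\phi(t+1,x)-\log Q_tg(x)=\mathcal N\phi+O(\varepsilon^3),\qquad\mathcal N\phi=\partial_t\phi-\frac{3\kappa}{2t}-\frac{D(\phi')^2+\sigma^2\phi''}{2}.\tag{6}
$$

Because $\sigma^2=\kappa D$,

$$
\frac{D\big((\phi^0)'\big)^2+\sigma^2(\phi^0)''}{2}=\frac{x^2}{2Dt^2}-\frac{3\kappa}{2t}.
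$$

Thus $\mathcal N\phi^0=0$, and

$$
\mathcal N\phi=\pm\mathcal L\chi-\frac D2(\chi')^2,\qquad\mathcal L\chi=\partial_t\chi+\Big(\frac xt-\frac{\sigma^2}{x}\Big)\chi'-\frac{\sigma^2}{2}\chi''.
$$

*Step 3: the sign.* Direct differentiation gives

$$
\mathcal L\chi=\frac{\sigma^2}{8}x^{-5/2}-\frac{x^{-1/2}}{2t}+\frac34x^2t^{-9/4}+\Big(\frac{C_0}{4}-3\sigma^2\Big)t^{-5/4}.
$$

If $x^2\le\sigma^2t/8$, the negative term is at most half the first term in absolute value. Otherwise it is at most the last term, by the choice of $C_0$. So

$$
\mathcal L\chi\ge\frac{\sigma^2}{16}x^{-5/2}+\frac34x^2t^{-9/4}.
$$

On the other hand, since $x_0\le x\le2t^{2/3}$,

$$
\varepsilon^3+(\chi')^2\le C\big(x^{-3}+x^3t^{-3}+x^2t^{-5/2}\big)\le C\big(x_0^{-1/2}x^{-5/2}+t_0^{-1/12}x^2t^{-9/4}\big).
$$

For large $x_0$ and $t_0$, the difference in (6) therefore has the chosen sign. ∎

**Proof of Theorem 4.2.** We enlarge $t_0$ as needed.

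*Upper bound.* By induction, $f_t(s)\le e^{tH(\theta)-\theta s}$ for every $\theta\in(0,1)$. For $t^{2/3}\le x\le2t^{2/3}$, take $\theta=\lambda+x/(Dt)$ and expand $H$ to second order. This gives

$$
\log w_t(x)\le-\frac{x^2}{2Dt}+O(\log t).
$$

On this strip $\chi\ge t^{1/12}-C_0$, so $w_t\le g_t^+$ there for all $t\ge t_0$.

Choose $K\ge1$ such that $e^{\lambda x}\le Kg_t^+(x)$ for all $x\le x_0$ and $t\ge t_0$, and such that $w_{t_0}\le Kg_{t_0}^+$ on $(-\infty,2t_0^{2/3}]$. We claim that $w_t\le Kg_t^+$ on $(-\infty,2t^{2/3}]$ for all $t\ge t_0$.

Assume this at time $t$. At time $t+1$ it holds for $x\le x_0$ by (5), and for $(t+1)^{2/3}\le x\le2(t+1)^{2/3}$ by the strip estimate. For the remaining $x$ we have $x+\gamma\le2t^{2/3}$, so Lemma A.5 gives

$$
w_{t+1}(x)\le KQ_tg_t^+(x)\le Kg_{t+1}^+(x).
$$

This proves the claim. In particular,

$$
f_t(X_t+x)\le C(1+x)^\kappa e^{-\lambda x}\qquad(0\le x\le\sqrt t).\tag{7}
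$$

*Lower bound.* Let $\zeta=\frac12x_0^{-1/2}$, and take $t_0$ with $C_0t_0^{-1/4}\le\zeta$. Define

$$
\hat g_t=\max\{0,\ e^{2\zeta}g_t^--g_t^+\}.
$$

This function is positive exactly where $x\ge1$ and $\chi<\zeta$. For $t\ge t_0$, that forces $x_0<x<t^{5/8}$. So Lemma A.5 applies wherever $\hat g_{t+1}>0$. At such points, $e^{2\zeta}g_t^-\le\hat g_t+g_t^+$ and subadditivity give

$$
Q_t\hat g_t\ge e^{2\zeta}Q_tg_t^--Q_tg_t^+\ge\hat g_{t+1}.
$$

Elsewhere $Q_t\hat g_t\ge\hat g_{t+1}$ is trivial.

On its support, $\hat g_t(x)\le Cx^\kappa$ uniformly in $t$. Also, $\hat g_{t_0}$ has compact support, and $w_{t_0}$ is bounded below by a positive constant there. Hence some $c>0$ satisfies $c\hat g_{t_0}\le w_{t_0}$ and $c\hat g_t(x)\le e^{\lambda x}$ for all $x$ and $t\ge t_0$. By (5) and induction, $w_t\ge c\hat g_t$.

For $16/\zeta^2\le x\le2\sqrt t$ and large $t$, we have $\chi\le\zeta/2$. There $\hat g_t\ge\zeta e^{\phi^0}\ge\zeta e^{-2/D}x^\kappa$. Using the monotonicity of $f_t$ for smaller $x$, we obtain, for all large $t$,

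$$
f_t(X_t+x)\ge c(1+x)^\kappa e^{-\lambda x}\qquad(0\le x\le2\sqrt t).\tag{8}
$$

*Conclusion.* Since $X_L=\log(N/k)$, part (ii) follows from (7), (8), Lemma A.3 and Theorem 4.1.

By (8), $f_t\ge c$ on $(-\infty,X_t]$ for large $t$. The growth property gives a constant $j$ such that $f_L=1$ on $(-\infty,X_{L-j}]$ for large $L$. As $X_{L-j}\ge X_L-\gamma j$, Lemma A.3 gives part (i). The last assertion follows from (i), (ii) and monotonicity in $n$. ∎

### A.4 The remaining constructions

**Proof of Theorem 4.3(a).**

*Attention patterns.* Greedily partition $\{1,\dots,n+k\}$ into intervals $I$ with $\max I\le(1+1/L)\min I$. There are at most $1+2L\log(n+k)$ of them. Let $A_0$ be uniform causal attention. For $\ell\ge1$, let $m_I$ attain (3) for $u^{(\ell)}$ at position $\min I$, and let $A_\ell$ have logits $\delta\mathbf 1[j\le m_I]$ in each row $i\in I$.

Passing from $\min I$ to $i$ does not decrease the numerator in (3), and multiplies the denominator by at most $1+1/L$. Since $Mu^{(\ell)}$ is nonincreasing,

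$$
A_\ell u^{(\ell)}\ge(1+1/L)^{-1}Mu^{(\ell)}\qquad(\ell\ge1).
$$

Also $A_0u^{(0)}\ge R^{-1}Mu^{(0)}$. Let $\tilde u$ obey (1) with $A_\ell$ in place of $M$. Induction gives $\tilde u^{(L)}\ge u^{(L)}/(eR)$.

*Realization.* For $\ell\ge1$, the logits are inner products of $\mathbf q_i=\delta\mathbf e_I$, where $i\in I$, with $\mathbf k_j=(\mathbf 1[j\le m_I])_I$. Pad these vectors to even dimension. For $1\le\ell<L$, we arrange that

$$
v_i^{(\ell)}=\Big(r\big(\tilde u_i^{(\ell)}-\tfrac12\big),\ \eta_\ell p_i,\ \eta_\ell\Omega_i^{-1}\mathbf q_i,\ \eta_\ell\Omega_i^{-1}\mathbf k_i\Big).
$$

Here $\eta_\ell>0$ is small, and $p$ solves the invertible triangular system $(\mathrm{Id}+A_\ell)p=(1,2,\dots,n+k)^\top$. Linear maps extract the last two blocks and divide by $\eta_\ell$, so RoPE produces the required logits. After attention and the residual connection, the second coordinate is $\eta_\ell i$, which identifies the position.

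To start, use $k$ distinct prefix tokens. Embed the $j$-th as $(r/2,\eta_0(k+j),0,0)$, and embed $a$ as $(-r/2,0,0,0)$. After uniform attention and the residual connection, the second coordinate is $\eta_0(2k+(3i+1)/2)$ for $i\le k$. For $i>k$ it is $\eta_0k(3k+1)/(2i)<2k\eta_0$. These values are distinct.

In each layer, let $z+\psi(z)$ act on the first coordinate by (4), with $r/2$ in place of $r$. Let its other outputs be $\eta_{\ell+1}$ times a bounded piecewise linear function of the second coordinate that interpolates the required values. In the last layer, set these outputs to zero.

For small $\eta_{\ell+1}$, this second part is $\Lambda$-Lipschitz and has norm at most $r/2$. The two parts read and write disjoint coordinates, so (A1) and (A3) hold. On $S^*$ the first coordinate stays at $-r/2$. The error is therefore at least $r\tilde u^{(L)}_{n+k}\ge E_L(n,k)/(2eR)$. ∎

**Proof of Theorem 4.3(b).** By Theorem 4.2(i), we can fix integers $t$ and $m\ge(\rho')^{t+1}$ such that $u^{(t)}=1$ on $[1,mk]$ for every $k$.

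Take an integer $J$, a number $\Lambda'\in(1/2,\Lambda)$ and $\eta>0$. For $1\le h\le J$, let $s_h(u)$ be $Ju-h+1$ clipped to $[0,1]$. All states will have the form

$$
\Gamma(u)=\big(r(u-\tfrac12),\ \eta,\ \eta s_1(u),\dots,\eta s_J(u)\big),\qquad0\le u\le1.
$$

Embed the prefix tokens as $\Gamma(1)$ and $a$ as $\Gamma(0)$. On states $\Gamma(\tilde u_j)$, head $h$ uses the constant coordinate as its query and has logits $\delta s_h(\tilde u_j)$. The first coordinate of its output encodes the corresponding average $\bar u_i^h$ of the $\tilde u_j$. Let $F$ read only first coordinates and output

$$
\Gamma\Big(\min\big\{1,\ \Lambda'\big(\tilde u_i+\max_h\bar u_i^h\big)\big\}\Big).
$$

This is a ReLU network. It satisfies (A3) with constant $\Lambda'\sqrt{1+\eta^2J^2/r^2}$, so the layer is admissible for small $\eta$.

At position $i$, choose $h$ with $(h-1)/J\le(M\tilde u)_i\le h/J$. The weights of head $h$ agree with $w^*$ from Lemma A.1, except possibly where $|\tilde u_j-(M\tilde u)_i|\le1/J$. Hence $\bar u_i^h\ge(M\tilde u)_i-R/J$. One layer therefore falls short of the map in (1) by at most

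$$
\varepsilon_0=2(\Lambda-\Lambda')+\Lambda R/J.
$$

The map in (1) preserves order and is $2\Lambda$-Lipschitz in the supremum norm. So if $\tilde u=1$ on $[1,Y]$, then $t$ layers later $\tilde u\ge1-t(2\Lambda)^t\varepsilon_0$ on $[1,mY]$. Choose $\Lambda'$ and $J$ so that this is at least $1/(2\Lambda')$, and then choose $\eta$. One more layer gives $\tilde u=1$ on $[1,mY]$, and this persists in later layers.

After $L$ layers, $\tilde u=1$ up to position $km^{\lfloor L/(t+1)\rfloor}\ge k(\rho')^L/m$. The singleton stays at $\Gamma(0)$, and $\|\Gamma(1)-\Gamma(0)\|\ge r$. Take $c'=1/m$. ∎

**Proof of Proposition 5.1(b).** Embed a token $y$ as $\frac r2(\mathbf 1[y\in A],\mathbf 1[y=b])$, and put $\eta=r/(4(n+1))$. Both layers have one head with identity values. The first uses uniform attention and

$$
F_0(v,o)=\big(v_1/2,\ \min\{o_2/2,\eta\}\big).
$$

At each position, the first output coordinate is $r/4$ if the token is in $A$, and zero otherwise. The second is $\eta$ on input $bW$ and zero on input $b'W$.

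The second layer uses the bilinear logits $\delta\,(v_{i,2}/\eta)(4v_{j,1}/r)\in[0,\delta]$ and $F_1(v,o)=(o_1/2,0)$. Both layers satisfy (A3) with constant $1/2$. The two final states differ by

$$
\frac r8\Big(\frac{R\omega}{1+(R-1)\omega}-\omega\Big)=\frac r8\cdot\frac{(R-1)\,\omega(1-\omega)}{1+(R-1)\omega}\ge\frac r8\,(1-e^{-\delta})\,\omega(1-\omega).\qquad∎
$$
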